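# Horizon-Free Planning with a Near-Minimal Library of Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precup, Sutton and Singh (1998) proved that value iteration with models of options converges to the optimal value function. Their guaranteed rate is no better than that of primitive actions whenever those actions remain available. We give a guarantee that does not depend on the discount factor. Suppose a stochastic environment with $n$ states is a tree of rooms of bounded size, and neighboring rooms share at most $d$ states. Then one library, with $O(\epsilon^{-(d-1)/2}\log n)$ options per state on average, brings value iteration within a factor $1-\epsilon$ of optimal in two sweeps, for every goal. With four sweeps, $\log n$ becomes $\log^* n$. For $d\ge3$ the exponent is optimal: with slightly fewer options, the number of sweeps can be linear in the horizon. A larger library, which needs $O(\log n)$ sweeps, can be built in nearly linear time. In general sparse environments, removing the dependence on the horizon can require $\Omega(n^2/\log^2 n)$ options.

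## 1 Introduction

An agent that faces many goals in one environment would like to prepare temporally extended actions once and then plan quickly for each goal. Precup, Sutton and Singh [16] showed that such planning is sound. For any set of options, the optimal value function is the unique solution of a Bellman equation, and value iteration converges to it. However, their contraction factor equals the discount factor $\gamma$ as soon as the set contains one primitive action. The speedup, and its transfer between goals, were shown experimentally.

Later work quantified the benefit of given options [3, 12], composed options during planning [17], and showed that choosing the best options for one task is hard [10]. Algorithms for solving a single task have also improved considerably [7, 8]. These results do not determine how many options are needed to make planning fast for all goals.

The closest earlier work stores, for each region, policies suited to different values at its exits. Hauskrecht et al. [9] and Parr [15] introduced this idea, with error bounds that grow with the horizon $1/(1-\gamma)$. Wen et al. [20] analyze it under an acyclicity assumption, and Watanabe et al. [19] represent regions by Pareto curves. Moore, Baird and Kaelbling [13] build a hierarchy for all goals and evaluate it empirically. For deterministic shortest paths in graphs of bounded treewidth, Chaudhuri and Zaroliagis [5] answer queries using shortcuts in trees [2, 6]. There, one best route to each exit is enough. In a stochastic environment the agent chooses among distributions over exits, and it may cross the same hallway many times.

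In this paper we determine the required number of options, up to logarithmic factors, for rooms of bounded size and hallways of three or more states. The upper bound combines the exit values of [9, 15] and the shortcuts of [2, 5, 6] with approximation of convex bodies. Its options do not end when the agent leaves a room. They end when it first reaches a set of states that separates it from the goal. Repeated crossings then take place inside a single option, and the horizon drops out of the error. To our knowledge, neither this bound nor the accompanying lower bound was known for stochastic environments.

## 2 Planning (MDP) Framework

The environment is a Markov decision process with $n$ states and discount factor $\gamma<1$. We write $H=1/(1-\gamma)$. An *option* is a start state together with a course of action that lasts at least one step. It may be randomized, may depend on its own history, and need not end. A course of action that applies in several states is counted once for each of them.

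The *model* of an option $o$ consists of its expected discounted reward $r_o$ and a vector $\mathbf p_o$, where $p_o(y)$ is the expected discount factor at completion, on the event that $o$ ends in $y$. Thus $\|\mathbf p_o\|_1\le\gamma$. The states with $p_o(y)>0$ are the *outcomes* of $o$. An option *involves* its start state and its outcomes.

We are given a set $\mathcal O$ of $m$ options, with a nonempty subset $\mathcal O_s$ starting in each state $s$. It may be just the primitive actions. We assume $r_o\ge0$. A *sweep* of value iteration computes

$$V_{k+1}(s)=\max_{o\in\mathcal O_s}\,(r_o+\mathbf p_o\cdot\mathbf V_k)\qquad\text{for all }s.\tag{1}$$

By [16], this map is a contraction, its fixed point is the optimal value function $V^*$, and a deterministic Markov policy attains $V^*$.

## 3 Rooms, Tasks and Libraries

A *$(b,d)$-layout*, where $1\le d\le b$, is a tree whose nodes $t$ carry sets $R_t$ of at most $b$ states, called *rooms*. It must satisfy three conditions:

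- the states involved in any one option lie in a common room;
- the rooms containing any given state form a connected subtree;
- neighboring rooms share at most $d$ states, called their *hallway*.

This is a tree decomposition of the graph that joins states involved in a common option. Treewidth $w\ge1$ gives a $(w+1,w)$-layout. By merging any room into a neighbor that contains it, we may assume there are at most $n$ rooms.

We use the standard *separation property*. If an edge of the tree is deleted, every sequence of option transitions from a room on one side to a room on the other visits the hallway of that edge.

A *task* consists of a set $G$ of at most $d$ states in one room, with payoffs $z(g)\ge0$ for $g\in G$. In state $g$ the agent may stop and collect $z(g)$. In (1), stopping is an additional choice with model $(z(g),\mathbf 0)$. Value iteration starts with $V_0=z$ on $G$ and $V_0=0$ elsewhere.

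A *pure goal task* has $G=\{g\}$, $z(g)=1$ and no other rewards. This is the setting of the experiments in [16].

A *library* is a set of options added to $\mathcal O$ before the task is known. For pure goal tasks, $n^2$ options trivially suffice, one for each start and goal.

## 4 Selecting Models of Options

We need two ways of discarding options. The first is intended for options that will be executed only once. It is a form of the $\epsilon$-kernel of [1].

**Theorem 1 (Thinning).** *Let $P$ be a nonempty finite set of nonnegative vectors in $\mathbb R^D$, and let $0<\delta<1/2$. There is a subset $P'$ of size at most $2^{O(D)}\delta^{-(D-1)/2}$ such that*

$$\max_{\mathbf p\in P'}\mathbf p\cdot\mathbf v\ \ge\ (1-\delta)\max_{\mathbf p\in P}\mathbf p\cdot\mathbf v\qquad\text{for all }\mathbf v\ge0.$$

*Proof.* Discard the coordinates that vanish on all of $P$. If none remain, one point suffices. Otherwise, let $Q$ be the convex hull of all vectors obtained from points of $P$ by changing signs of coordinates. This is a convex body symmetric about the origin.

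Naszódi, Nazarov and Ryabogin [14] prove that for any convex body $Q\subset\mathbb R^D$ with centroid at the origin, some polytope $\Pi$ with at most $2^{O(D)}\delta^{-(D-1)/2}$ vertices satisfies $(1-\delta)Q\subseteq\Pi\subseteq Q$. By Carathéodory's theorem, each vertex of $\Pi$ is a convex combination of at most $D+1$ sign-changed points of $P$. Put the corresponding original points in $P'$.

For $\mathbf v\ge0$, changing signs cannot increase the inner product of a nonnegative vector with $\mathbf v$. Hence the maximum over $P'$ is at least that over $\Pi$, which is at least $1-\delta$ times that over $Q\supseteq P$. □

The second selection is for options that may be executed many times. It is used only in Theorem 4. For the rest of this section, the only rewards are stopping payoffs in $[0,1]$. The agent may always idle forever, which is an option with zero model.

Split the available choices into two sets $E$ and $F$, with all stopping choices in $F$. Let $Z$ be a set of at most $c$ states that contains every state involved in both. Call a state *kept* if it lies in $Z$ or is involved in $F$. An *excursion* from $x\in Z$ executes options of $E$ until the agent is next in $Z$.

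It is convenient to treat discounting as a transition to an absorbing state $\dagger$ of value zero, so that $p(\dagger)=1-\|\mathbf p\|_1$.

For $0<\delta<1/2$, let $\Gamma$ consist of $0$ and the numbers $\pm(\delta/H)(1+\delta)^j$, for $j=0,1,\ldots$, up to the first magnitude that is at least one. For each $x\in Z$ with an option in $E$, and each function $u:Z\cup\{\dagger\}\to\Gamma$, select an excursion that maximizes

$$\sum_{y\in Z\cup\{\dagger\}}p(y)u(y)\tag{2}$$

to within $\delta/H$. The selected excursions form the *summary* of $E$ on $Z$. It has at most $c|\Gamma|^{c+1}$ members and does not depend on $F$.

**Theorem 2 (Replacement).** *Replacing $E$ by its summary does not raise the optimal value of any kept state, and lowers it by at most $(2c+3)\delta$.*

*Proof.* Excursions are built from $E$, so values cannot rise. Let $V$ and $\pi$ be the optimal value function and an optimal deterministic policy before the replacement.

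Consider $x\in Z$ with $\pi(x)\in E$. Round each difference $V(y)-V(x)$ *upward* to the nearest $u(y)\in\Gamma$. Then

$$0\le u(y)-(V(y)-V(x))\le\delta|V(y)-V(x)|+\delta/H.$$

The excursion that follows $\pi$ has $\sum_y p(y)(V(y)-V(x))=0$, so its score (2) is nonnegative. The excursion selected for $u$ therefore scores at least $-\delta/H$, and its model satisfies

$$\mathbf p\cdot\mathbf V\ \ge\ V(x)-\delta\sum_y p(y)|V(y)-V(x)|-2\delta/H.\tag{3}$$

Let $\pi'$ use this excursion at each such $x$ and agree with $\pi$ in the other kept states. Its models define a Markov chain $Y_0,Y_1,\ldots$ that reaches $\dagger$ in at most $H$ steps on average. Summing (3) along the chain gives

$$V(Y_0)-V^{\pi'}(Y_0)\le2\delta+\delta\,\mathbb E\sum_{i\text{ an excursion step}}|V(Y_{i+1})-V(Y_i)|.$$

Now observe the chain only when it is in $Z\cup\{\dagger\}$. Every excursion step is a step of the observed chain. Along that chain, $V$ is a supermartingale taking at most $c+1$ distinct values in $[0,1]$.

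Let $a<a'$ be consecutive values, and let $U$ count the upcrossings of $[a,a']$. Doob's inequality gives $(a'-a)\mathbb EU\le1$, and there are at most $U+1$ downcrossings. Summing over these intervals, the expected total variation is at most $2c+1$. □

## 5 Planning with a Fixed Library

We use a known result on trees [2, 6, 18]. Put $\lambda_2(n)=\log n$, $\lambda_3(n)=\log\log n$ and $\lambda_4(n)=\log^*n$, each taken to be at least one. For $k\in\{2,3,4\}$, every tree with at most $n$ nodes has a set of $O(n\lambda_k(n))$ pairs of nodes, called *shortcuts*, with the following property. Any two nodes are joined by a chain of at most $k$ shortcuts whose endpoints lie, in order, on the tree path between them. For $k=2$, one pairs a centroid with every node and recurses on the remaining components.

Our main result keeps the conclusions of the convergence theorem in [16] and adds an error bound that holds after a constant number of sweeps.

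**Theorem 3 (Horizon-Free Convergence).** *Let $\mathcal O$ have a $(b,d)$-layout, let $0<\epsilon<1$, and let $k\in\{2,3,4\}$. There is a library of at most*

$$2^{O(b)}\,n\,\lambda_k(n)\,\epsilon^{-d/2}$$

*options, each with at most $d$ outcomes, such that the following holds for every task. Adding the library leaves $V^*$ unchanged, the iterates of (1) increase to $V^*$, and*

$$V_k(s)\ge(1-\epsilon)V^*(s)\qquad\text{for all }s.\tag{4}$$

*If all $r_o$ are zero, the factor $\epsilon^{-d/2}$ can be replaced by $\epsilon^{-(d-1)/2}$. The constants do not depend on $\gamma$, on $m$ or on the transition probabilities.*

*Proof.* For a set of states $X$ and a state $x\notin X$, let $\mathcal U(x,X)$ be the finite set of options of the following form: start in $x$, and follow a deterministic Markov policy over $\mathcal O$ until one of its options ends in $X$. If that never happens, continue forever.

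Apply Theorem 1, with $\delta=\epsilon/k$, to the vectors $(r_u,\mathbf p_u|_X)$ for $u\in\mathcal U(x,X)$. Let $\mathcal U'(x,X)$ contain one option for each retained vector. When $|X|\le d$, the dimension is at most $d+1$. It is at most $d$ if the rewards vanish.

Take the shortcuts of the layout in both directions, together with all pairs $(t,t)$. For each resulting pair $(t,t')$, put $\mathcal U'(x,X)$ in the library for every $X\subseteq R_{t'}$ with $|X|\le d$ and every $x\in R_t\setminus X$. There are at most $b2^b$ choices of $(x,X)$ per pair, which gives the stated size.

Fix a task. Every library option $u$ is a policy over $\mathcal O$, so $r_u+\mathbf p_u\cdot\mathbf V^*\le V^*(x)$ at its start state $x$. Hence $V^*$ remains the fixed point of (1). Since $V_0\le V_1$ and $V_0\le V^*$, the iterates increase to $V^*$.

Let $G^*=\{g\in G:V^*(g)=z(g)\}$, which may be empty. Choose an optimal deterministic policy $\pi$ that stops on $G^*$ and uses $\mathcal O$ elsewhere. Given $s$, take a chain $t_0,\ldots,t_j$ of the pairs above, with $1\le j\le k$, along the path from a room containing $s$ to a room containing $G$. Define

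$$X_0=\{s\},\qquad X_j=G^*.$$

For $0<i<j$, let $X_i$ be the hallway of the tree edge that leaves $t_i$ toward $t_j$. Each $X_i$ is a subset of $R_{t_i}$ of size at most $d$.

We show by downward induction on $i$ that

$$V_{j-i}(x)\ge(1-\delta)^{j-i}V^*(x)\qquad\text{for }x\in X_i.\tag{5}$$

For $i=j$ this follows from the definition of $G^*$. Suppose it holds for $i$, and let $x\in X_{i-1}$. If $x\in X_i$, the claim follows because the iterates increase.

Otherwise $\pi$, started in $x$, cannot stop before reaching $X_i$. For $i=j$ this holds by the choice of $\pi$, and for $i<j$ by separation. Following $\pi$ until $X_i$ is therefore a member of $\mathcal U(x,X)$ whose backup of $\mathbf V^*$ equals $V^*(x)$.

Theorem 1, with $\mathbf v=(1,\mathbf V^*|_{X_i})$, now gives a library option $u$ with outcomes in $X_i$ and

$$r_u+\mathbf p_u\cdot\mathbf V^*\ge(1-\delta)V^*(x).$$

Since $r_u\ge0$, the induction hypothesis yields

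$$V_{j-i+1}(x)\ge r_u+\mathbf p_u\cdot\mathbf V_{j-i}\ge(1-\delta)^{j-i+1}V^*(x).$$

This proves (5). Taking $i=0$ and using $(1-\epsilon/k)^k\ge1-\epsilon$ gives (4). □

Theorem 3 does not bound the cost of finding the library. Solving all $n$ pure goal tasks separately takes quadratic time, even with a linear-time solver. We next show that a somewhat larger library can be built much faster. Time is measured in arithmetic operations.

**Theorem 4 (Fast Construction).** *Fix $b$. Suppose that all $r_o$ are zero and that a layout with rooms of size at most $b$ is given. For $0<\epsilon<1/2$, one can construct a library of $n(\epsilon^{-1}\log n)^{O(b)}$ options, together with their models, in expected time*

$$m\,\big(\epsilon^{-1}\log(mH)\big)^{O(b)}.$$

*For every pure goal task, $O(\log n)$ sweeps then give $\|\mathbf V_k-\mathbf V^*\|_\infty\le\epsilon$. The value of one start state for one goal can be found to accuracy $\epsilon$ in time $(\epsilon^{-1}\log n)^{O(b)}$.*

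*Proof.* We use two published algorithms.

First, for fixed $b$, a layout can be converted in linear time into a rooted binary one with $O(n)$ nodes, depth $O(\log n)$ and rooms of size at most $c=3b$ [4].

Second, consider a linear program with $N$ bounded variables and equality constraints of full row rank. Join two constraints when they share a variable, and suppose a tree decomposition of this graph of constant width is given. Dong, Lee and Ye [7] find a feasible solution with objective error $\xi$ in expected time $N$ times a polylogarithm of $N$, $1/\xi$, the objective norm, the outer radius and the inverse inner radius.

We apply this to the usual program for a planning problem with $N$ choices:

$$\max\sum_o r_ox_o\quad\text{subject to}\quad\sum_{o\text{ starting in }s}x_o-\sum_o p_o(s)x_o=1\ \ \text{for all }s,\qquad 0\le x_o\le2NH.$$

The uniform policy gives a feasible point at distance at least $1/N$ from the bounds. A feasible solution defines a randomized policy, and its objective error is the sum of that policy's errors over all states. The policy's exit probabilities can be found by elimination along the tree. Thus every planning problem below can be solved to the required accuracy in nearly linear time.

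*Summaries.* Balance the layout, and assign each option to one room containing the states it involves. For each state $g$, attach a leaf with room $\{g\}$, using copies of rooms to keep the tree binary. The depth is $h=O(\log n)$.

Let $\mathrm{In}(t)$ be the set of options assigned to the subtree of $t$, and let $\mathrm{Out}(t)$ be the rest. Choose $\delta=\Theta(\epsilon/(ch^2))$, with a small enough constant and with $1/\delta$ an integer.

Set $S(\text{root})=\emptyset$. For a child $t'$ of $t$, define

$$E(t')=S(t)\cup\big(\mathrm{In}(t)\setminus\mathrm{In}(t')\big),$$

and let $S(t')$ be the summary of $E(t')$ on $R_{t'}$. Maximizing (2) is an ordinary planning problem, with a separate copy of the start state and forced stopping payoffs $u(y)-u(\dagger)$.

Suppose that a set $F$, as in Theorem 2, involves only states in the subtree of $t$. We claim that replacing $\mathrm{Out}(t)$ by $S(t)$ in $\mathrm{Out}(t)\cup F$ lowers the kept values by at most

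$$\mathrm{depth}(t)\,(2c+3)\,\delta.\tag{6}$$

This is trivial at the root. For a child $t'$ of $t$, first replace $\mathrm{Out}(t)$ by $S(t)$, counting $\mathrm{In}(t)\setminus\mathrm{In}(t')$ as part of $F$. This turns $\mathrm{Out}(t')$ into $E(t')$. One application of Theorem 2 completes the induction.

*The library.* Take each ordered pair $(t,t')$ of neighboring nodes and each $\mathbf v\in\{0,\delta,\ldots,1\}^{R_{t'}}$. Solve, to accuracy $\delta$, the problem in which the agent may stop in $R_{t'}$ with payoffs $\mathbf v$. Use the options $\mathrm{In}(t)$ if $t'$ is the parent of $t$, and $E(t')$ if it is a child.

For each $x\in R_t\setminus R_{t'}$, add the option that follows this solution from $x$ and ends where the solution stops. The library has $O(nc)(1+1/\delta)^c$ members.

*Accuracy.* Fix a start $s$ and a goal $g$. Let $(t,t')$ be a step on the path from the leaf $\{s\}$ to the leaf $\{g\}$, and let $x\in R_t\setminus R_{t'}$. Obtain $\mathbf v$ by rounding $\mathbf V^*|_{R_{t'}}$ down to the grid.

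By separation, following an optimal policy until $R_{t'}$ earns at least $V^*(x)-\delta$ under payoffs $\mathbf v$. It uses only $\mathrm{In}(t)$ on an upward step and only $\mathrm{Out}(t')$ on a downward step. Using (6) in the latter case, the library option $u$ for $\mathbf v$ satisfies

$$\mathbf p_u\cdot\mathbf V^*\ge\mathbf p_u\cdot\mathbf v\ge V^*(x)-O(ch\delta).$$

The path has at most $2h$ steps. Induction backward from $\{g\}$, as in (5), gives error $O(ch^2\delta)\le\epsilon$ at $s$ after $2h$ sweeps. Only the backups along this path are needed, which gives the time for one query.

*Cost.* Each node requires $(\delta^{-1}\log(H/\delta))^{O(b)}$ planning problems. Each problem consists of a subtree, at most one summary and at most one copied state. Every original option and every node belongs to at most $h+1$ subtrees. Summing over the nodes gives the stated time. □

## 6 Illustration: Environments That Need Many Options

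We now describe environments in which a library slightly smaller than that of Theorem 3 leaves planning time proportional to the horizon. The library may contain arbitrary options, including randomized and history-dependent ones.

**Theorem 5 (Lower Bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $d\ge3$, $0<\epsilon\le c_0$, $n\ge C_0d\log(1/\epsilon)$ and $H\ge C_0(n+\epsilon^{-1}\log(1/\epsilon))$. There is an MDP with $n$ states, at most two actions per state, $O(n)$ nonzero transition probabilities and a $(4d,d)$-layout, such that for every library with fewer than*

$$\frac{c_0\,n}{d\log(1/\epsilon)}\ \min\Big\{(c_0/\epsilon)^{(d-1)/2},\ \frac nd\Big\}\tag{7}$$

*options, some pure goal task needs at least $c_0\epsilon H/\log(1/\epsilon)$ sweeps to reach $\|\mathbf V_k-\mathbf V^*\|_\infty\le\epsilon$.*

The construction encodes a parabola in logarithmically many states by repeated folding, an idea used for neural networks by Yarotsky [21]. Kaul and Végh [11] use a related recursion with two states per level to bound the complexity of interior point methods on MDPs.

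*Proof.* All implied constants are absolute. Let $M=2^L$ be the largest power of two not exceeding $1/(60\sqrt\epsilon)$, and put

$$\eta=1-\gamma^{L+3}\le(L+3)/H.$$

Taking $C_0$ large makes $\eta/\epsilon$ as small as we need. For $\mathbf q\in\mathbb R^{d-1}$, write $\|\mathbf q\|^2=\frac1{d-1}\sum_iq_i^2$.

*Traps.* There are $d$ shared states $h_0,\ldots,h_{d-1}$ and many copies of a *trap*. A trap has a root $\rho$ and $d-1$ ladders. Ladder $i$ has an entry state and states $A_t,B_t$ for $0\le t\le L$. The transitions are as follows:

- From $\rho$, the agent moves to the entry of a uniformly random ladder.
- From the entry, it moves to $A_L$ or $B_L$ with equal probability.
- From $B_t$, $t\ge1$, it moves to $A_{t-1}$ or $B_{t-1}$ with equal probability.
- In $A_t$, $t\ge1$, it chooses between $A_{t-1}$ and $B_{t-1}$. Either action fails with probability $\eta4^{-t}$ and leads instead to an absorbing sink.
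- From $A_0$ it moves to $h_i$ with probability $\eta$, and from $B_0$ it moves to $h_0$ with probability $\eta$. Otherwise it returns to $\rho$.

A *lap* begins at $\rho$ and, unless an action fails, takes $L+3$ steps.

Fix any behavior within a ladder. Let $a_t$ be its probability of visiting $A_t$ when failures are switched off. Then $a_L=1/2$ and

$$|2a_{t-1}-1|\le a_t,$$

with equality for deterministic Markov choices. Those choices give $a_{t-1}=(1\pm a_t)/2$, so they can make $a_0$ any odd multiple of $1/(2M)$ in $(0,1)$.

Put $\phi_t=a_t^2-a_t$. Squaring the inequality gives $a_t\ge4\phi_{t-1}-\phi_t+1$. Multiplying by $4^{-t}$ and summing, we get

$$\sum_{t=1}^L4^{-t}a_t\ \ge\ a_0^2-a_0+\kappa,\qquad\kappa=\frac13-\frac{4^{-L}}{12},\tag{8}$$

again with equality for deterministic Markov choices. The *profile* $\mathbf q$ of a behavior for one lap lists its values of $a_0$ in the $d-1$ ladders.

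*Goals.* Deterministic Markov profiles form a grid of $M^{d-1}$ points. At most $8^{d-1}$ of them lie at distance less than $1/M$ from a given one. Indeed, $M$ times such a difference is an integer vector of $\ell_1$-norm at most $d-1$. We can therefore greedily select

$$K=\min\big\{\lceil(M/8)^{d-1}\rceil,\ \lfloor n/(4d)\rfloor\big\}$$

profiles $\mathbf q^1,\ldots,\mathbf q^K$ with pairwise distances at least $1/M$. Define

$$y_0^j=1+\kappa-\|\mathbf q^j\|^2,\qquad y_i^j=y_0^j-1+2q_i^j\quad(1\le i<d).$$

All these numbers lie in $[-3/4,7/3]$.

Build a chain of $K$ layers of $d$ states, whose first layer is $h_0,\ldots,h_{d-1}$. In state $i$ of layer $j$, one action advances to state $i$ of the next layer, if there is one. Another reaches an absorbing state $g_j$ with probability $(1+y_i^j)/4$, and a sink otherwise. For the goal $g_j$,

$$V^*(h_i)=W(1+y_i^j),\qquad W=\gamma^j/4\in[1/8,1/4].$$

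The chain uses at most $n/2$ states. Fill the remainder with $\Omega(n/(dL))$ traps and, if necessary, isolated sinks.

*Layout.* Each trap has a central room containing $\rho$, all the $h_i$, and the entry, $A_0$ and $B_0$ of every ladder. Each ladder hangs from this room as a path of rooms. These contain the ladder's entry, two consecutive levels and a sink of their own, so their hallways have three states.

The chain is a path of rooms, each containing at most two consecutive layers, a goal and a sink. The central rooms attach to its first room through the $h_i$. Isolated sinks get rooms of their own. This is a $(4d,d)$-layout.

*Loss in one lap.* Fix the goal $g_j$. Let $\Phi(w)$ be the discounted return of a given behavior for one lap, with terminal value $w$ at $\rho$ and $V^*$ at the $h_i$. The total probability of failure is at most $\eta/3$. Expanding in $\eta$ and using (8),

$$\begin{aligned}\Phi(W)&\le W+W\eta\Big[-1+\tfrac1{d-1}\sum_i\big(q_iy_i^j+(1-q_i)y_0^j-q_i^2+q_i-\kappa\big)\Big]+O(\eta^2)\\&=W-W\eta\,\|\mathbf q-\mathbf q^j\|^2+O(\eta^2).\end{aligned}$$

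The deterministic behavior with profile $\mathbf q^j$ has $\Phi(W)=W+O(\eta^2)$. The maximum of $\Phi$ over behaviors is a contraction with factor at most $1-\eta$, and its fixed point is $V^*(\rho)$. Hence $V^*(\rho)=W+O(\eta)$.

Each $\Phi$ is affine with slope $1-O(\eta)$. It follows that

$$V^*(\rho)-\Phi(V^*(\rho))\ \ge\ \frac\eta8\|\mathbf q-\mathbf q^j\|^2-O(\eta^2).\tag{9}$$

*Loss in one option.* For an option $o$ starting in $s$, define

$$\ell(o)=V^*(s)-r_o-\mathbf p_o\cdot\mathbf V^*.$$

This is the expected discounted sum of the losses of its primitive actions, all of which are nonnegative. Let $N_o$ be the expected discounted number of laps that $o$ begins.

Extend $o$ so that it finishes any lap in progress by a fixed rule. Every way of finishing a lap, including an optimal one, is worth $W+O(\eta)$. The extension therefore adds only $O(\eta)$ to the loss.

Conditional on the history at its beginning, each lap of the extended option has a profile. If $N_o>0$, let $\bar{\mathbf q}_o$ be the average of these profiles, weighted by probability and discount. It does not depend on the goal. By (9) and Jensen's inequality,

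$$\ell(o)\ \ge\ \eta N_o\Big(\tfrac18\|\bar{\mathbf q}_o-\mathbf q^j\|^2-O(\eta)\Big)-O(\eta).\tag{10}$$

*A goal that the library misses.* If the library is smaller than (7) and $c_0$ is small, some trap contains the start states of fewer than $K$ library options. Each of their profiles is at distance less than $1/(2M)$ from at most one $\mathbf q^j$. We can thus choose $j$ for which all the squared distances are at least $1/(4M^2)\ge900\epsilon$.

For this goal, (10) gives an absolute constant $C$ such that

$$\ell(o)\ge100\,\epsilon\eta N_o-C\eta\tag{11}$$

for every library option starting in that trap. The same inequality holds for primitive actions and for options starting in the chain or a sink, since these have $N_o\le1$ and $\ell(o)\ge0$. No other trap can be reached.

The iterate $V_k(\rho)$ is the return of an adaptive plan that makes at most $k$ choices and then collects $V_0$. Let $N$ be the plan's expected discounted number of laps. Summing (11) and using $V_0\le V^*$ gives

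$$V^*(\rho)-V_k(\rho)\ge100\,\epsilon\eta N-C\eta k.$$

A lap reaches one of the $h_i$ with probability at most $\eta$, so $V_k(\rho)\le\eta N$. If the error at $\rho$ is at most $\epsilon$, then $V_k(\rho)\ge1/10$, and hence $\epsilon\ge10\epsilon-C\eta k$. Therefore

$$k\ge\frac{9\epsilon}{C\eta}\ge\frac{9\epsilon H}{C(L+3)}.\qquad\square$$

For fixed $d\ge3$, fixed $b\ge4d$ and $n\ge\epsilon^{-(d-1)/2}$, Theorems 3 and 5 locate a threshold for pure goal tasks. An average of $O(\epsilon^{-(d-1)/2}\log^*n)$ options per state always permits four sweeps. Below a constant times $\epsilon^{-(d-1)/2}/\log(1/\epsilon)$ options per state, the number of sweeps can grow linearly with $H$.

Two other choices of parameters show why Theorem 3 has the form it does. With $\epsilon$ a small constant and $d=\Theta(\log n)$, the bound (7) is $\Omega(n^2/\log^2n)$. Thus in general sparse MDPs the trivial library is nearly optimal, and a structural assumption is necessary. With $d=3$ and $\epsilon=1/n$, the bound is $\Omega(n^2/\log n)$. Thus no library of nearly linear size can give exact values in a horizon-independent number of sweeps, even with small rooms.

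## 7 Discussion

The convergence theorem of [16] ensures that options preserve the correctness of planning. The results here say when a library prepared in advance also removes the dependence on the horizon, and how large it must be. The governing quantity is the number of states in a hallway. In a pure goal task, a distant goal affects the best behavior only through the relative values of those $d$ states. These have $d-1$ degrees of freedom, and each must be resolved to about $\sqrt\epsilon$.

Several questions remain open. The upper and lower bounds differ by a factor $\log(1/\epsilon)\log^*n$, and the lower bound covers neither $d=2$ nor the extra factor $\epsilon^{-1/2}$ for nonzero rewards. The library that we construct quickly is larger than the one in Theorem 3, and its error is additive. Finally, wide stochastic gridworlds are planar but have large treewidth. We do not know whether they admit libraries of nearly linear size.

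## References

1. P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *Journal of the ACM*, 51(4), 2004.
2. N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.
3. P.-L. Bacon and D. Precup. A matrix splitting perspective on planning with options. arXiv:1612.00916, 2016.
4. H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 27(6), 1998.
5. S. Chaudhuri and C. D. Zaroliagis. Shortest paths in digraphs of small treewidth. Part I: Sequential algorithms. *Algorithmica*, 27, 2000.
6. B. Chazelle. Computing on a free tree via complexity-preserving mappings. *Algorithmica*, 2, 1987.
7. S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. In *Proceedings of STOC*, 2021.
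8. A. Graur, A. Sidford, and T.-W. Tu. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110, 2026.
9. M. Hauskrecht, N. Meuleau, L. P. Kaelbling, T. Dean, and C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. In *Proceedings of UAI*, 1998.
10. Y. Jinnai, D. Abel, D. E. Hershkowitz, M. L. Littman, and G. Konidaris. Finding options that minimize planning time. In *Proceedings of ICML*, 2019.
11. M. Kaul and L. A. Végh. Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.
12. T. A. Mann, S. Mannor, and D. Precup. Approximate value iteration with temporally extended actions. *Journal of Artificial Intelligence Research*, 53, 2015.
13. A. W. Moore, L. C. Baird, and L. P. Kaelbling. Multi-value-functions: Efficient automatic action hierarchies for multiple goal MDPs. In *Proceedings of IJCAI*, 1999.
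14. M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 142(3), 2020.
15. R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. In *Proceedings of UAI*, 1998.
16. D. Precup, R. S. Sutton, and S. Singh. Theoretical results on reinforcement learning with temporally abstract options. In *Proceedings of ECML*, pages 382–393, 1998.
17. D. Silver and K. Ciosek. Compositional planning using optimal option models. In *Proceedings of ICML*, 2012.
18. S. Solomon. Sparse Euclidean spanners with tiny diameter. *ACM Transactions on Algorithms*, 9(3), 2013.
19. K. Watanabe, M. van der Vegt, I. Hasuo, J. Rot, and S. Junges. Pareto curves for compositionally model checking string diagrams of MDPs. In *Proceedings of TACAS*, 2024.
20. Z. Wen, D. Precup, M. Ibrahimi, A. Barreto, B. Van Roy, and S. Singh. On efficiency in hierarchical reinforcement learning. In *Advances in Neural Information Processing Systems 33*, 2020.
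21. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
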